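# Efficient Estimators Cannot Match Trek-Separation Instruments Unless Blum Integers Are Easy to Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumor, Chen and Bareinboim (2019) proved that finding a trek-separation instrument (tsIV) in a linear structural causal model is NP-complete, and designed instrumental cutsets as an efficient substitute. Their result leaves room for an algorithm that estimates an effect as well as a tsIV would, without finding one. We prove that such an algorithm would yield polynomial-size circuits for factoring Blum integers. This holds for Gaussian models with in-degree two, bounded parameters, a well-conditioned covariance matrix and a tsIV of constant strength. On these models, exhaustive search needs only $O(n)$ samples for $n$ variables. In contrast, we show that strong simple conditional instrumental sets, which are also NP-complete to find, can be matched in polynomial time from polynomially many digits of the covariances. The lower bound concerns samples and approximate covariances, and its hard models have nearly singular error covariance matrices. It does not cover algorithms that receive exact covariances.

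## 1 Introduction

Observational studies of a causal effect usually proceed in two stages. One first derives from the causal graph a formula for the effect, and then evaluates that formula on data. Complexity results in this area have mostly addressed the first stage. An analyst, however, needs only the final number, and may obtain it by any means.

We study this question for linear acyclic structural causal models (SCMs). The observed variables satisfy $X=\Lambda^TX+\epsilon$, where $\epsilon$ is a centered Gaussian vector with covariance matrix $\Omega$. Their covariance matrix is
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
The graph prescribes zeros of $\Lambda$ and $\Omega$, and the target is one direct effect $\lambda_{xy}$.

The classical tools are the instrumental variable (IV) and its conditional form (cIV). These were extended to instrumental sets (IS) and generalized instrumental sets (gIS) by Brito and Pearl (2002), and to simple conditional instrumental sets (scIS) by van der Zander and Liśkiewicz (2016). Weihs et al. (2018) used vanishing minors of $\Sigma$ to obtain the criterion now called tsIV. Kumor et al. (2019) showed that scISs and tsIVs are NP-complete to find, and introduced instrumental cutsets (IC), which recover part of the power of tsIVs in polynomial time.

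Hardness of the search does not limit how far IC can be improved. Kumor et al. (2019) themselves note that the gadget in their reduction is solved by iterating IC. The polynomial-time ACID algorithm (Kumor et al., 2020) later subsumed scIS and gIS altogether. It is natural to hope that some efficient method could also do the work of tsIVs.

Other results do not settle this. Identification is now understood for tree-shaped graphs (Gupta and Bläser, 2024; van der Zander, 2026), and formulas of bounded degree can be found in quasi-polynomial time (Hollering et al., 2026). Sankararaman et al. (2019) studied the numerical stability of identification. The closest lower bound is due to Dörfler et al. (2024), who proved that deciding whether a given $\Sigma$ determines the parameters is $\forall\mathbb R$-hard. In our problem the effect is promised to be determined, and by a stable formula.

| Criterion | Finding it | Matching it when it is strong |
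|---|---|---|
| IV, cIV, IS, IC | polynomial | **polynomial** |
| scIS | NP-complete | **polynomial** |
| gIS | left open by Kumor et al. (2019) | **polynomial** |
| tsIV | NP-complete | **yields circuits for factoring Blum integers** |

*Table 1: Entries in bold are proved here. Matching means estimating the effect from polynomially many digits of $\Sigma$, without being told the instruments. Each criterion is applied once, with no previously identified edges.*

We make three contributions.

- We give one polynomial-time estimator that matches every criterion in the first three rows of Table 1 (Section 3).
- We show that a polynomial-time estimator matching strong tsIVs, from samples or approximate covariances, would give feasible interpolation for Frege proofs. It would therefore give polynomial-size circuits for factoring Blum integers. The hard models have well-conditioned $\Sigma$ but nearly singular $\Omega$ (Section 4).
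- We show that, for bounded parameters, this cannot be upgraded to NP-hardness under many-one reductions unless NP = coNP (Section 5).

## 2 Preliminaries

A causal graph $G$ has $n$ nodes, an acyclic set of directed edges and a set of bidirected edges. A *model* on $G$ is a pair $(\Lambda,\Omega)$ such that $\Lambda$ is supported on the directed edges, $\Omega$ is positive definite, and the off-diagonal part of $\Omega$ is supported on the bidirected edges. We identify nodes with their random variables. We write $Pa(v)$, $An(v)$ and $De(v)$ for parents, ancestors and descendants, where the last two include $v$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

The flow graph $G_{flow}$ has a top copy $v$ and a bottom copy $v'$ of each node, all of capacity one. Its arcs are:

- $v\to u$ and $u'\to v'$ for each edge $u\to v$;
- $v\to v'$ for each node $v$;
- $u\to v'$ and $v\to u'$ for each edge $u\leftrightarrow v$.

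**Definition 2.1** (Weihs et al., 2018). Node sets $S,T$ with $|S|=|T|+1$ form a **tsIV** for $x\to y$ if

1. $T$ is disjoint from $De(y)\cup\{x\}$;
2. $G_{flow}$ has a flow of size $|S|$ from $S$ to $T'\cup\{x'\}$;
3. after deleting $x'\to y'$, it has no flow of size $|S|$ from $S$ to $T'\cup\{y'\}$.

Whenever $\Sigma_{S,T\cup\{x\}}$ is invertible, a tsIV gives
$$\lambda_{xy}=\big(\Sigma_{S,T\cup\{x\}}^{-1}\,\Sigma_{S,y}\big)_x. \tag{1}$$
As with ordinary instruments, this formula is useful on data only if its denominator is not too weak.

**Definition 2.2.** A model is **$\kappa$-regular** if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and the vector of coefficients on the edges into $y$ has norm at most $\kappa$. A tsIV is **$\kappa$-strong** if the model is $\kappa$-regular and the smallest singular value of $\Sigma_{S,T\cup\{x\}}$ is at least $1/\kappa$.

**Lemma 2.3.** *Suppose a tsIV is $\kappa$-strong and $\|\hat\Sigma-\Sigma\|\le\eta\le1/(2\kappa)$. Then (1), evaluated at $\hat\Sigma$, has error at most $2\kappa(1+\kappa^2)\eta$.*

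For constant $\kappa$, this gives an exponential-time estimator that achieves any constant accuracy from $O(n)$ samples. That many samples make $\|\hat\Sigma-\Sigma\|$ a small constant with high probability. One then searches for a tsIV whose empirical smallest singular value is at least $3/(4\kappa)$. A $\kappa$-strong tsIV passes this test, and every tsIV that passes is $2\kappa$-strong.

We also need two notions from proof complexity (see Krajíček, 2019). A *Frege system* is a propositional calculus with finitely many sound axiom and rule schemes that is implicationally complete. The size of a proof is its number of symbols. All Frege systems are polynomially equivalent, so we fix one over $\neg,\wedge,0,1$.

Frege has *feasible interpolation* if the following holds. Suppose $\neg(A_0\wedge A_1)$ has a proof of size $s$, and let $e$ be the variables common to $A_0$ and $A_1$. Then some Boolean circuit of size $\mathrm{poly}(s)$, given values for $e$, outputs $\beta\in\{0,1\}$ whenever $A_\beta$ is satisfiable with those values.

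## 3 Efficiently Matching Conditional Instruments

We first show that an NP-complete search can be harmless for estimation.

Let $z$ and $W\not\ni z$ lie outside $De(y)$. Suppose $W$ d-separates $z$ from $y$ once all directed edges into $y$ are deleted. We call the residual $\rho_{z\cdot W}$ of the regression of $z$ on $W$ a *valid residual*. It is uncorrelated with $\epsilon_y$.

**Definition 3.1.** A **$\kappa$-strong residual instrument** for $x\to y$ in a $\kappa$-regular model is a linear combination $\alpha^TX$ of valid residuals, with $\|\alpha\|\le\kappa$, that has covariance $1$ with $x$ and covariance $0$ with every other parent of $y$.

Each criterion in the first three rows of Table 1 solves a square linear system whose rows come from valid residuals. For IV, IS and IC these have $W=\emptyset$. The row of the inverse that corresponds to $x$ gives a combination as in Definition 3.1. If the system has smallest singular value at least $1/\kappa$ in a $\kappa$-regular model, that combination is $\mathrm{poly}(n,\kappa)$-strong.

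There can be exponentially many valid residuals, but at most $n$ of them suffice. Let $\rho_v$ be the residual of $v$ on its proper ancestors. Let $Z^*$ consist of the nodes $v\notin De(y)$ that have no bidirected path to $y$ inside $An(v)\cup\{y\}$.

**Lemma 3.2.** *The residuals $\rho_v$ with $v\in Z^*$ are uncorrelated with $\epsilon_y$, and their span contains every valid residual.*

The lemma is a linear form of the equivalence of pairwise and global Markov properties for ancestral graphs (Richardson and Spirtes, 2002). It leads to a numerical counterpart of the fact that ACID subsumes scIS and gIS.

**Theorem 3.3.** *Given $G$, $x\to y$, $\kappa$, $\eta$ and $\mathrm{poly}(n,\log\kappa,\log(1/\eta))$ digits of $\Sigma$, one can compute $\lambda_{xy}$ to within $\eta$ in polynomial time, provided a $\kappa$-strong residual instrument exists. If that instrument uses only empty conditioning sets, then $\mathrm{poly}(n,\kappa,1/\eta)$ samples also suffice, with high probability.*

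## 4 On Matching tsIVs

Call a model *bounded* if all entries of $\Lambda$ are at most $3$, and all entries of $\Omega$ at most $40$, in absolute value. Our main result is the following.

**Theorem 4.1.** *Consider models on graphs of in-degree at most two in which $x\to y$ has a $7$-strong tsIV. Suppose a randomized polynomial-time algorithm, given $G$ and $x\to y$, estimates $\lambda_{xy}$ to within $1/3$ with probability at least $2/3$ in one of the following settings.*

- *(a) The model is bounded, and the algorithm receives polynomially many independent samples, each to polynomially many digits.*
- *(b) The model is bounded, and the algorithm receives an arbitrary rational matrix within $2^{-n^{1-\delta}}$ of $\Sigma$ entrywise, for some fixed $\delta\in(0,1)$.*
- *(c) The model need not be bounded, and the algorithm receives an arbitrary rational matrix within $2^{-q(n)}$ of $\Sigma$ entrywise, for some fixed polynomial $q$.*

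*Then Frege has feasible interpolation, and Blum integers can be factored by polynomial-size circuits. This remains true if, for each graph, the algorithm may fail on a set of parameters of measure zero.*

Setting (c) is the one in which Theorem 3.3 succeeds. Theorem 4.1 places no restriction on how the algorithm works, and the algorithm need not output an instrument or a formula.

The main difficulty is that a reduction must produce data that are consistent with the graph, while knowing neither the effect nor the instrument. We use two separate witnesses. A satisfying assignment of a formula supplies the instrument. A short proof about the same formula supplies the model. The data depend on neither witness, up to a tiny error.

**Theorem 4.2.** *Fix $\delta\in(0,1)$. There is a polynomial-time algorithm whose input is a 3-CNF $\Phi$ with a distinguished variable $z_1$, a number $s$ in unary, and an integer $\gamma\ge2$. It outputs a graph $G$, an edge $x\to y$ and a rational positive definite matrix $\Sigma^\circ$. The graph has $n\ge s$ nodes, has in-degree at most two, and does not depend on $\gamma$.*

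*Suppose $\Phi$ is satisfiable and "$\Phi$ implies $z_1=\beta$" has a Frege proof of size at most $s$, where $\beta\in\{0,1\}$. Then $G$ has a model with $\lambda_{xy}=\beta$ such that*

1. *the eigenvalues of $\Sigma$ lie in $(1,7)$, and the coefficients into $y$ have norm at most $2$;*
2. *some tsIV for $x\to y$ has smallest singular value greater than $1/4$;*
3. *the entries of $\Lambda$ and $\Omega$ are at most $\gamma$ and $7(1+\gamma^2)$, respectively, in absolute value;*
4. *the entries of $\Sigma-\Sigma^\circ$ are less than $\gamma^{-n^{1-\delta}}$ in absolute value.*

### 4.1 From a Proof to a Low-Rank Matrix

Suppose a matrix has rank $c$, and some $(c+1)\times(c+1)$ submatrix is visible except for one corner. If the complementary minor is nonzero, the corner is determined. Our tsIVs perform this computation, and satisfying assignments select the submatrices.

Create one *block* for each variable of $\Phi$, each pair of variables, and each clause. The *options* of a block are the assignments to its variables. For a clause block we keep only the assignments that satisfy the clause. Two options *conflict* if they disagree on a variable. In particular, distinct options of one block conflict.

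Give each block $w$ *positions*, where $w\ge\max(s,2)$ is a sufficiently large polynomial in $s$ and $|\Phi|$. Let $c$ be the total number of positions, and put
$$\mathcal O=\{0\}\cup\{(k,\sigma): k\text{ a position},\ \sigma\text{ an option of the block of }k\},\qquad N=|\mathcal O|.$$
Two elements of $\mathcal O$ are *compatible* unless their options conflict. The element $0$ is compatible with everything. A satisfying assignment selects one option at each position. Together with $0$, this gives $c+1$ pairwise compatible elements.

Let $k_1,k_2$ be the first two positions of the block of $z_1$, and let $a_i=(k_i,\,z_1{=}1)$. Define an $\mathcal O\times\mathcal O$ matrix by
$$M^\circ_{aa}=-1\quad(a\ne0),\qquad M^\circ_{0a_1}=-1,\qquad M^\circ_{a_1a_2}=M^\circ_{a_20}=1,$$
with all other entries zero. This matrix does not depend on $\beta$.

**Lemma 4.3.** *Under the hypotheses of Theorem 4.2, for every $\theta\in(0,1)$ there are vectors $u_a,v_a\in\mathbb R^c$, $a\in\mathcal O$, with $\|u_a\|\le3N\theta^{-2N}$ and $\|v_a\|\le1$, such that for all compatible $a,b$,*
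$$\big|\langle u_a,v_b\rangle-M^\circ_{ab}-\beta\,\mathbf 1_{a=b=0}\big|\le\theta .$$

The proof has three steps.

1. The Frege proof becomes an identity in noncommuting variables. This step adapts the simulation of Li, Tzameret and Wang (2018).
2. The identity yields a matrix of rank at most $c$. We use coefficient spaces as in Nisan (1991), and shrunk subspaces as in Fortin and Reutenauer (2004).
3. The compatible entries of this matrix still display the proof. We erase them with a diagonal rescaling of the kind used for border rank (Bini, 1980).

The conflict graph follows Feige et al. (1996), and bounding compatible sets by a rank goes back to Haemers (1979). Hardt et al. (2014) proved hardness of finding a low-rank completion. Here we need hardness of a single entry that a visible minor already determines.

### 4.2 From the Matrix to a Causal Model

Set $t=(8N^2)^{\lceil1/\delta\rceil}$ and $m=c+(2N+2)t$. The graph $G$ is built as follows.

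1. Add roots $x$, $f_1,\dots,f_c$ and $g_1,\dots,g_c$.
2. For each $a\in\mathcal O$, add a chain $l_{a,1}\to\dots\to l_{a,m}$, and edges $f_i\to l_{a,i}$ for $i\le c$.
3. For each $b\in\mathcal O\setminus\{0\}$, add a chain $r_{b,1}\to\dots\to r_{b,m}$, and edges $g_j\to r_{b,j}$ for $j\le c$.
4. Add $y$ with parents $x$ and $g_1$. We also write $y=r_{0,m}$. There are no nodes $r_{0,j}$ with $j<m$.
5. Join every two nodes by a bidirected edge, except for the pairs $\{l_{a,i},r_{b,j}\}$ with $a,b$ compatible.

The symmetric matrix $\Sigma^\circ$ has $4$ on the diagonal. Its other nonzero entries are given by
$$\Sigma^\circ(l_{a,i},r_{b,j})=\gamma^{i+j-2m}M^\circ_{ab},\qquad \Sigma^\circ(l_{0,i},x)=-\gamma^{i-m},\qquad \Sigma^\circ(f_i,g_i)=-1. \tag{2}$$

In the model, the vectors of Lemma 4.3 are the total effects of the roots on the ends of the chains. Each chain amplifies by $\gamma$ per edge, so bounded coefficients can represent very long vectors.

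Every node descends from a root, and every root is confounded with all other nodes. Hence IC has no admissible instrument to start from, and identifies no edge of $G$.

## 5 The Role of the Hardness Assumption

One might hope to replace factoring by an NP-complete problem. The obstacle is that a model and a tsIV together certify the value of the effect. The problem thus resembles the promise problems of public-key cryptography (Even et al., 1984).

For $\beta\in\{0,1\}$, let $\mathcal P_\beta$ be the set of inputs $(G,x\to y,\hat\Sigma)$ for which some bounded model has a $7$-strong tsIV, $\lambda_{xy}=\beta$ and $\|\hat\Sigma-\Sigma\|\le10^{-5}$.

**Proposition 5.1.** *The sets $\mathcal P_0$ and $\mathcal P_1$ are contained in disjoint NP sets. Hence SAT has no polynomial-time many-one reduction to distinguishing them, unless NP = coNP.*

## 6 Conclusion

Although scISs and tsIVs are NP-complete to find by the same reduction, they differ as targets for estimation. Given polynomially many digits of $\Sigma$, strong scISs can be matched efficiently. Strong tsIVs cannot, by an extension of instrumental cutsets or by any other method, unless Blum integers have polynomial-size factoring circuits.

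The lower bound has two limitations. Our models have a nearly singular $\Omega$, even though $\Sigma$ is well conditioned. The data must also be inexact, although exponentially small errors suffice. Thus the theorem does not exclude an efficient generic identification algorithm that subsumes tsIVs. Under the factoring assumption, it shows that the resulting estimator would fail with polynomially many samples on some models where a tsIV needs only linearly many.

## References

- Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17.
- Bonet, M. L., Pitassi, T., and Raz, R. (2000). On interpolation and automatization for Frege systems. *SIAM J. Comput.* 29(6).
- Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *UAI*.
- Dörfler, J., van der Zander, B., Bläser, M., and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.
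- Even, S., Selman, A. L., and Yacobi, Y. (1984). The complexity of promise problems with applications to public-key cryptography. *Information and Control* 61.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2).
- Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.* 52.
- Gupta, A. and Bläser, M. (2024). Identification for tree-shaped structural causal models in polynomial time. *AAAI*.
- Haemers, W. (1979). On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25(2).
- Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. *COLT*.
- Hollering, B., Misra, P., and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.
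- Krajíček, J. (2019). *Proof Complexity*. Cambridge University Press.
- Kumor, D., Chen, B., and Bareinboim, E. (2019). Efficient identification in linear structural causal models with instrumental cutsets. *NeurIPS*. arXiv:1910.13493.
- Kumor, D., Cinelli, C., and Bareinboim, E. (2020). Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*.
- Li, F., Tzameret, I., and Wang, Z. (2018). Characterizing propositional proofs as noncommutative formulas. *SIAM J. Comput.* 47(4).
- Nisan, N. (1991). Lower bounds for non-commutative computation. *STOC*.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30(1).
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30(4).
- Sankararaman, K. A., Louis, A., and Goyal, N. (2019). Stability of linear structural equation models of causal inference. *UAI*.
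- Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38(3).
- van der Zander, B. (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.
- van der Zander, B. and Liśkiewicz, M. (2016). On searching for generalized instrumental variables. *AISTATS*.
- Weihs, L., et al. (2018). Determinantal generalizations of instrumental variables. *J. Causal Inference* 6(1).

## A Appendix

### A.1 Results Used from Earlier Work

**Theorem A.1** (Sullivant et al., 2010; Weihs et al., 2018). *In every model, the rank of $\Sigma_{S,T}$ is at most the maximum flow from $S$ to $T'$ in $G_{flow}$. If $S,T$ form a tsIV for $x\to y$, then $\det\Sigma_{S,T\cup\{y\}}=\lambda_{xy}\det\Sigma_{S,T\cup\{x\}}$ identically in the parameters.*

A *district* is a connected component of the bidirected edges. The *augmented graph* of a causal graph joins two nodes if both lie in $\Delta\cup Pa(\Delta)$ for some district $\Delta$.

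**Theorem A.2** (Richardson, 2003). *A set $W$ d-separates $z$ from $y$ if and only if it separates them in the augmented graph of the subgraph induced on $An(W\cup\{z,y\})$.*

A *Blum integer* is a product of two primes congruent to $3$ modulo $4$.

**Theorem A.3** (Bonet et al., 2000). *If Frege has feasible interpolation, then Blum integers can be factored by polynomial-size circuits.*

### A.2 Upper Bounds

**Proof of Lemma 2.3.** Equation (1) follows from Theorem A.1 and Cramer's rule. Write $A=\Sigma_{S,T\cup\{x\}}$ and $b=\Sigma_{S,y}$. Then $\|\hat A^{-1}\|\le2\kappa$ and $\|A^{-1}b\|\le\kappa^2$. The claim follows from
$$\hat A^{-1}\hat b-A^{-1}b=\hat A^{-1}\big((\hat b-b)-(\hat A-A)A^{-1}b\big).\qquad\square$$

**Proof of Lemma 3.2.** We use covariance as the inner product. Let $U$ be a set that is closed under ancestors and disjoint from $De(y)$. Let $D$ be the set of nodes of $U$ that have a bidirected path to $y$ inside $U\cup\{y\}$. Put
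$$E=\operatorname{span}\{\epsilon_v:v\in U\setminus D\}.$$
Then $E$ is orthogonal to $\epsilon_y$. It is also the orthogonal complement of $\operatorname{span}\{\epsilon_d:d\in D\}$ within the span of the variables in $U$.

Let $v\in U\setminus D$. Then $v\in Z^*$, and $\rho_v$ is the residual of $\epsilon_v$ on the errors of its proper ancestors. Among these errors, those indexed by $D$ are orthogonal to $\epsilon_v$ and to all the others. Hence $\rho_v\in E$. The $\rho_v$ are triangular in the variables, so those with $v\in U\setminus D$ form a basis of $E$. Taking $U=An(v)$ for $v\in Z^*$ proves the first claim.

Now let $\rho_{z\cdot W}$ be valid, and take $U=An(W\cup\{z\})$. It suffices to show that $\rho_{z\cdot W}\in E$. Form the augmented graph on $U\cup\{y\}$, after deleting the directed edges into $y$. Let $Z$ be the component of $z$ once $W$ is removed. By Theorem A.2, $y\notin Z$. Every node of $D\cup Pa(D)$ is adjacent to $y$, so $Z$ is disjoint from $D\cup Pa(D)$.

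Let
$$K=\Sigma_{U,U}^{-1}=(I-\Lambda_{U,U})\,\Omega_{U,U}^{-1}\,(I-\Lambda_{U,U})^T.$$
Its off-diagonal entries vanish on nonadjacent pairs of the augmented graph. For $v\in Z$, the variable $\xi_v=\sum_{u\in U}K_{vu}u$ therefore involves only $Z\cup W$. It is orthogonal to every variable in $U\setminus\{v\}$.

These $|Z|$ independent variables span the orthogonal complement of $W$ within the span of $Z\cup W$, which contains $\rho_{z\cdot W}$. Each $\xi_v$ is orthogonal to $D\cup Pa(D)$, and hence to every $\epsilon_d$ with $d\in D$. Thus $\rho_{z\cdot W}\in E$. $\square$

**Proof of Theorem 3.3.** Let the rows of $R$ be the coefficient vectors of the $\rho_v$, $v\in Z^*$. Regularity bounds their entries by $\kappa$. Put $H=R\Sigma_{\cdot,Pa(y)}$ and $h=R\Sigma_{\cdot,y}$. By Lemma 3.2, the vector $\lambda$ of coefficients into $y$ satisfies $H\lambda=h$.

By the same lemma, the instrument can be written as $\alpha=R^T\zeta$. Then $\zeta^TH$ is the unit vector at $x$. The columns $Z^*$ of $R$ form a unitriangular matrix, so
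$$\|\zeta\|_1\le C:=n^2\kappa(1+\kappa)^n.$$

Let $\xi=\eta/(2C)$. Compute $\hat H$ and $\hat h$ with entrywise error at most $\xi/(n\kappa+1)$. The stated number of digits suffices, because each regression inverts a principal submatrix of $\Sigma$. By linear programming, find $\hat\lambda$ with $\|\hat\lambda\|_\infty\le\kappa$ and $\|\hat H\hat\lambda-\hat h\|_\infty\le\xi$. The true $\lambda$ is feasible. Every feasible point satisfies $\|H(\hat\lambda-\lambda)\|_\infty\le2\xi$, so
$$|\hat\lambda_x-\lambda_{xy}|=|\zeta^TH(\hat\lambda-\lambda)|\le\eta.$$

For empty conditioning sets, let the rows of $R$ be the unit vectors of all nodes that are themselves valid residuals. Then $\|\zeta\|_1\le\sqrt n\,\kappa$. Inverse-polynomial accuracy in $\Sigma$ is now enough, and polynomially many samples provide it. $\square$

### A.3 Proof of Lemma 4.3

#### Step 1: A noncommutative identity

Take a noncommuting generator $p_\sigma$ for each option $\sigma$ of each block. Let $\mathcal A$ be the real algebra they generate, subject only to the relation $\sum_\sigma p_\sigma=1$ for each block. Write $z_i$ for the generator of the option $z_i{=}1$ in the block of $z_i$.

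Call an element of $\mathcal A$ *null* if it is a sum of $\mathrm{poly}(s)$ terms
$$L\,p_\sigma p_\tau\,R\qquad\text{with $\sigma,\tau$ in conflict},$$
where $L,R$ are arithmetic formulas of size $\mathrm{poly}(s)$ in the generators and the constants $0,\pm1$. Write $f\approx g$ if $f-g$ is null. Null elements are closed under polynomially long sums and under multiplication by polynomial-size formulas. We nest these operations only a constant number of times.

**Claim.** $z_1\approx\beta$.

Translate Boolean formulas by $[z_i]=z_i$, $[\neg A]=1-[A]$ and $[A\wedge A']=[A][A']$, leaving constants unchanged.

*(i) Local relations.* Let $\sigma$ be an option of a block that contains $z_i$. Then
$$z_ip_\sigma-\sigma(z_i)p_\sigma=\pm p_\tau p_\sigma,$$
where $\tau$ is the option of the block of $z_i$ that conflicts with $\sigma$.

Let $g$ be a fixed integer polynomial in the variables of one block. Removing variables from the right end of each monomial gives $g=\sum_\sigma gp_\sigma\approx\sum_\sigma g(\sigma)p_\sigma$. Consequently $z_i^2\approx z_i$, $z_iz_j\approx z_jz_i$, and $[C]\approx1$ for each clause $C$ of $\Phi$.

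*(ii) Commutation.* Let $f,g$ be translations of formulas of size at most $s$. Apply the Leibniz rule for commutators in both arguments. This writes $fg-gf$ as a sum of at most $s^2$ terms $\pm L(z_iz_j-z_jz_i)R$, with $L,R$ of size $O(s)$. Hence $fg\approx gf$.

*(iii) Idempotence.* We have $(1-f)^2-(1-f)=f^2-f$, and
$$(fg)^2-fg=f(gf-fg)g+(f^2-f)g^2+f(g^2-g).$$
Unroll these identities along a formula of size at most $s$. This produces one commutator per conjunction and at most one term $z_i^2-z_i$ per leaf, with multipliers of size $O(s)$. Hence $f^2\approx f$ for its translation $f$.

*(iv) Inferences.* Suppose a rule derives $A$ from premises $P_1,\dots,P_d$, where $d=0$ for an axiom. Then $[P_1]\cdots[P_d](1-[A])$ is one of finitely many fixed polynomials, evaluated at the translations of the substituted formulas. By soundness, that polynomial vanishes on Boolean inputs, so its commutative multilinear form is zero. A constant number of uses of (ii) and (iii) shows that the expression is null.

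*(v) The whole proof.* Let the lines be $A_1,\dots,A_\ell$, and put $F_j=[A_1]\cdots[A_j]$, with $F_0=1$. For $i<j$ we have $F_{j-1}[A_i]\approx F_{j-1}$: move the last factor left using (ii), and absorb it using (iii). Inserting the premises of $A_j$ in this way and applying (iv) gives
$$F_{j-1}(1-[A_j])\approx0.$$
Summing over $j<\ell$ gives $1-F_{\ell-1}\approx0$. Together with the case $j=\ell$, this gives $1-[A_\ell]\approx0$.

The last line is $\neg(\Phi\wedge Y)$, where the literal $Y$ expresses $z_1\ne\beta$. Thus $[\Phi][Y]\approx0$. By (i), $[\Phi]\approx1$. Since $[Y]=\pm(z_1-\beta)$, the claim follows.

We have obtained an identity in $\mathcal A$ of polynomial size,
$$\beta-z_1+\sum_jL_j\,p_{\sigma_j}p_{\tau_j}\,R_j=0, \tag{3}$$
in which each $\sigma_j$ conflicts with $\tau_j$.

#### Step 2: A matrix of rank at most $c$

A *network* is an acyclic digraph with a start and an end. Each edge is either a *constant edge*, labeled $0$ or $\pm1$, or a *test edge*, labeled by a generator. Its value is the sum, over all paths from start to end, of the ordered products of the labels.

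Series and parallel composition turn each $L_j$ and $R_j$ into a network. Within these networks, replace every edge by a path of three edges whose outer two have label $1$. Now place the following branches in parallel:

- a single edge labeled $\beta$;
- a path labeled $-1,z_1,1$;
- for each $j$, the network for $L_j$, followed by three edges labeled $p_{\sigma_j},1,p_{\tau_j}$, followed by the network for $R_j$.

By (3), the value of this network is zero. It has no parallel edges. Its test edges are pairwise disjoint and avoid the start and the end.

Its size is bounded by a fixed polynomial in $s$, and we take $w$ to be at least this bound. Assign distinct positions to the internal nodes, so that both ends of a test edge $p_\sigma$ lie in the block of $\sigma$. The two internal nodes of the second branch receive $k_1$ and $k_2$, in that order. Unused positions become isolated nodes.

Define a matrix $A$ over $\mathcal A$, indexed by $\{0,1,\dots,c\}$. Row $0$ stands for the start and column $0$ for the end. Let $A_{kl}$ be the label of the edge $k\to l$, or zero if there is no such edge, except that $A_{kk}=-1$ for $k\ne0$.

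Put $\psi_0=1$. For $k\neq0$, let $\psi_k$ be the sum of the label products of the paths from $k$ to the end. Then $A\psi=0$. In rows $k\ne0$ this is the recursion for path sums. In row $0$ it says that the network has value zero.

Write $A=A_{\rm const}+\sum_\sigma p_\sigma T_\sigma$ with real matrices. In each block $B$, choose an option $\sigma_B$ and eliminate its generator. The algebra $\mathcal A$ is free on the remaining generators, and
$$A=A_0+\sum_\sigma p_\sigma D_\sigma,\qquad A_0=A_{\rm const}+\sum_BT_{\sigma_B},\qquad D_\sigma=T_\sigma-T_{\sigma_B}.$$
In the last formula, $B$ is the block of $\sigma$. The matrix $D_\sigma$ is supported on the rows and columns of $B$. Since test edges are disjoint, $\|D_\sigma\|\le1$.

Expand $\psi=\sum_\mu\psi^\mu\mu$ over words $\mu$ in the free generators, with $\psi^\mu\in\mathbb R^{c+1}$. Comparing coefficients in $A\psi=0$ gives
$$A_0\psi^{\emptyset}=0,\qquad D_\sigma\psi^\mu=-A_0\psi^{p_\sigma\mu}$$
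for each free generator $p_\sigma$. Let $K$ be the span of all the $\psi^\mu$, and let $K'=A_0K$. The vector $\psi^\emptyset$ is nonzero, because its coordinate $0$ equals $1$. Also $D_{\sigma_B}=0$. Therefore
$$\dim K'\le\dim K-1,\qquad D_\sigma K\subseteq K'\quad\text{for every option }\sigma.$$

For a vector $\phi$, let $\phi|_B$ be the result of zeroing its coordinates outside $B$. Let $\Pi_B$ be the orthogonal projection onto $\{\phi|_B:\phi\in K\}$. Then $\Pi_B\phi=\phi|_B$ for every $\phi\in K$. For an option $\sigma$ of $B$, split
$$D_\sigma=P_\sigma+Q_\sigma,\qquad P_\sigma=D_\sigma(I-\Pi_B),\qquad Q_\sigma=D_\sigma\Pi_B.$$
Both parts are supported on the rows and columns of $B$, and have norm at most one. The matrix $P_\sigma$ vanishes on $K$. The image of $Q_\sigma$ is $D_\sigma K\subseteq K'$.

For $a=(k,\sigma)$ and $b=(l,\tau)$ in $\mathcal O$, define
$$M_{ab}=(A_0+P_\sigma+Q_\tau)_{kl}.$$
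For the element $0$, use the index $0$ and omit the corresponding $P$ or $Q$. All entries of $M$ are at most $3$ in absolute value.

To bound the rank, let $\Pi$ be the orthogonal projection onto $K$, and write
$$M_{ab}=\big(A_0(I-\Pi)+P_\sigma\big)_{kl}+\big(A_0\Pi+Q_\tau\big)_{kl}.$$
Each row of the first summand is a vector of $K^\perp$, with coordinate $l$ repeated once for each option at $l$. Each column of the second summand is a vector of $K'$, repeated in the same way. Hence
$$\operatorname{rank}M\le(c+1-\dim K)+\dim K'\le c.$$

Finally, let $a,b$ be compatible. If $k$ and $l$ lie in the same block, then $\sigma=\tau$ and $M_{ab}=(A_{\rm const}+T_\sigma)_{kl}$. Otherwise $M_{ab}=(A_{\rm const})_{kl}$. So the compatible entries are:

- $-1$, if $a=b\ne0$;
- the label of $k\to l$, if this is a constant edge (in particular, $M_{00}=\beta$);
- $1$, if $k\to l$ is a test edge labeled $p_\sigma$;
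- $0$, in all other cases.

#### Step 3: Erasing the proof

Form a digraph $\Gamma$ whose nodes are the start, the end and the elements of $\mathcal O\setminus\{0\}$. It has an arc $a\to b$ for each nonzero compatible entry $M_{ab}$ with $a\ne b$. As before, row $0$ is the start and column $0$ is the end. Every arc lies over an edge of the network, so $\Gamma$ is acyclic.

No path of $\Gamma$ traverses the branch of a term $j$ in (3). Its two distinguished test edges would force the options $\sigma_j$ and $\tau_j$. The edge between them would then join conflicting options, and such pairs have no arc.

Thus the only path from start to end passes through $a_1$ and $a_2$. These two nodes have no other arcs. Delete them, so that the end becomes unreachable from the start.

The remaining digraph has a topological order in which the end immediately precedes the start. To obtain it, first list the nodes that are unreachable from the start, with the end last, and then list the reachable nodes. Number the nodes before the end $\dots,-2,-1$, and those after the start $1,2,\dots$. Call this numbering $h$, and put $h(0)=h(a_1)=h(a_2)=0$. Then $|h|\le N$, and $h(b)-h(a)\ge1$ on every remaining arc $a\to b$.

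Consider the matrix with entries $\theta^{h(b)-h(a)}M_{ab}$. It has the same diagonal as $M$, and the same three entries along the path through $a_1,a_2$. Every other compatible entry is at most $\theta$ in absolute value.

Since $\|M\|\le3N$, the singular value decomposition gives $M_{ab}=\langle\bar u_a,\bar v_b\rangle$ with vectors in $\mathbb R^c$ satisfying $\|\bar u_a\|\le3N$ and $\|\bar v_b\|\le1$. The vectors
$$u_a=\theta^{-N-h(a)}\bar u_a,\qquad v_b=\theta^{N+h(b)}\bar v_b$$
have all the required properties. $\square$

### A.4 Proof of Theorem 4.2

The graph and the matrix of Section 4.2 are computable in polynomial time, and every node has at most two parents. We have $s\le n\le2Nm\le8N^2t\le t^{1+\delta}$ and $t\ge32$. Put $\theta=\gamma^{-t}$. Then
$$\theta<\gamma^{-n^{1-\delta}},\qquad N\theta\le n\theta\le1/10.$$

Take the vectors of Lemma 4.3. Apply a common orthogonal transformation so that $v_0$ is a multiple of the first unit vector. Write $u^{\le i}$ for $u$ with all coordinates after the $i$th set to zero. The choice of $m$ gives
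$$\gamma^{c-m}(\|u_a\|+1)\le\theta^{2N+2}\cdot4N\theta^{-2N}\le\theta. \tag{4}$$

**The covariance matrix.** Following a device of Dörfler et al. (2024), we specify $\Sigma$ and $\Lambda$ first and derive $\Omega$ from them. Let $\Sigma$ agree with $\Sigma^\circ$, except that for compatible $a,b$,
$$\Sigma(l_{a,i},r_{b,j})=\gamma^{i+j-2m}\big(\langle u_a^{\le i},v_b^{\le j}\rangle-\beta\,\mathbf 1_{a=b=0}\big). \tag{5}$$
This entry differs from the one in (2) by at most $\theta$. If $i,j\ge c$, this is Lemma 4.3. Otherwise it follows from (4). This proves item 4, and shows that $\|\Sigma-\Sigma^\circ\|\le1/10$.

Append to $M^\circ$ a column for $x$, with the single entry $-1$ in row $0$. The resulting matrix has absolute row and column sums at most $2$, so its norm is at most $2$. Spreading it over the chains as in (2) multiplies the norm by at most $\sum_{i\le m}\gamma^{2(i-m)}\le4/3$. The entries between the $f_i$ and the $g_i$ form a separate block of norm $1$.

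Hence $\|\Sigma^\circ-4I\|\le8/3$. It follows that the eigenvalues of both $\Sigma^\circ$ and $\Sigma$ lie in $(1,7)$.

**The parameters.** Give the directed edges the following coefficients.

| Edge | Coefficient |
|---|---|
| along any chain | $\gamma$ |
| $f_i\to l_{a,i}$ | $\gamma^{i-m}(u_a)_i$ |
| $g_j\to r_{b,j}$, $b\ne0$ | $\gamma^{j-m}(v_b)_j$ |
| $g_1\to y$ | $(v_0)_1$ |
| $x\to y$ | $\beta$ |

By (4), all coefficients outside the chains are at most $1$ in absolute value. Put $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, which is positive definite. Each column of $I-\Lambda$ has squared norm at most $1+\gamma^2$. This proves items 1 and 3.

We must check that $\Omega$ vanishes on the missing bidirected edges. Let $f=(f_1,\dots,f_c)$ and $g=(g_1,\dots,g_c)$, and define
$$\tilde l_{a,i}=l_{a,i}-\gamma^{i-m}\langle u_a^{\le i},f\rangle,\qquad \tilde r_{b,j}=r_{b,j}-\gamma^{j-m}\langle v_b^{\le j},g\rangle-\beta\,\mathbf 1_{b=0}\,x.$$
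For compatible $a,b$,
$$\operatorname{Cov}(\tilde l_{a,i},\tilde r_{b,j})=\Sigma(l_{a,i},r_{b,j})+\beta\gamma^{i-m}\mathbf 1_{a=b=0}-\gamma^{i+j-2m}\langle u_a^{\le i},v_b^{\le j}\rangle.$$
This is zero by (5), since $j=m$ whenever $b=0$.

The error of $l_{a,i}$ is $\tilde l_{a,i}-\gamma\tilde l_{a,i-1}$, where $\tilde l_{a,0}=0$. The same formula holds on the chains $r_{b,\cdot}$, and the error of $y$ is $\tilde r_{0,m}$. All the required entries of $\Omega$ therefore vanish, so $(\Lambda,\Omega)$ is a model on $G$.

**The instrument.** Fix a satisfying assignment of $\Phi$. Let $J\subseteq\mathcal O$ be the set of $c+1$ pairwise compatible elements that it selects, including $0$. Put
$$S=\{l_{a,m}:a\in J\}\cup\{f_1,\dots,f_c\},\qquad T=\{r_{b,m}:b\in J\setminus\{0\}\}\cup\{g_1,\dots,g_c\}.$$
Then $|S|=2c+1=|T|+1$, and condition 1 of Definition 2.1 holds.

Delete $x'\to y'$ from $G_{flow}$, and consider a path from $S$ to $T'\cup\{y'\}$ that avoids all $f_i$ and all $g_i'$. Its top part stays in a chain $l_{a,\cdot}$ with $a\in J$. Its bottom part stays among the nodes $r'_{b,\cdot}$ for some $b\in J$. Crossing between them requires an edge $l_{a,i}\leftrightarrow r_{b,j}$, which is absent. So these $2c$ nodes form a cut, and condition 3 holds.

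Order the columns of $\Sigma^\circ_{S,T\cup\{x\}}$ by pairing $x$ with $l_{0,m}$, each $r_{b,m}$ with $l_{b,m}$, and each $g_i$ with $f_i$. If the assignment has $z_1=0$, this matrix is $-I$. Otherwise it is the direct sum of $-I$ and
$$\begin{pmatrix}-1&-1&0\\0&-1&1\\0&0&-1\end{pmatrix},$$
whose inverse has Frobenius norm $\sqrt6$. The smallest singular value of $\Sigma_{S,T\cup\{x\}}$ is therefore at least $1/\sqrt6-1/10>1/4$. By Theorem A.1, this also gives condition 2 of Definition 2.1. Item 2 follows. $\square$

### A.5 Proof of Theorem 4.1

Suppose $\neg(A_0\wedge A_1)$ has a Frege proof of size $s_0$. Given values for the common variables $e$, substitute them into
$$\Psi=(\neg z_1\wedge A_0)\vee(z_1\wedge A_1),$$
where $z_1$ is a new variable. Let $\Phi$ be the usual 3-CNF encoding of $\Psi$, with one new variable per gate and at most three literals per clause.

Assume that $A_\beta$ is satisfiable with these values. Then $\Phi$ is satisfiable. Substitute the values of $e$ and a satisfying assignment of $A_\beta$ into the given proof. A true formula without variables has a polynomial-size proof, so we obtain a polynomial-size proof of $\neg A_{1-\beta}$, with $e$ substituted. The implication $\Phi\to\Psi$ also has a polynomial-size proof, which proceeds gate by gate.

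Hence "$\Phi$ implies $z_1=\beta$" has a proof of size at most $s$, where $s$ is a fixed polynomial in $s_0$. Apply Theorem 4.2 to $(\Phi,s)$. This requires neither $\beta$ nor the satisfying assignment. We then run the assumed estimator as follows.

- In setting (b), take $\gamma=2$, which makes the model bounded. Give the estimator $\Sigma^\circ$.
- In setting (c), take $\delta=1/2$ and $\gamma=2^{q(n)}$, where we may assume that $q(n)$ is a positive integer. Give the estimator $\Sigma^\circ$, which has polynomial bit length.
- In setting (a), take $\delta=1/2$ and $\gamma=2$. Give the estimator samples from $\mathcal N(0,\Sigma^\circ)$.

In setting (a), both covariance matrices have eigenvalues in $(1,7)$. The Kullback–Leibler divergence between the two Gaussians is therefore
$$O(\|\Sigma-\Sigma^\circ\|_F^2)=O(n^24^{-\sqrt n}).$$
By Pinsker's inequality, the joint laws of polynomially many samples are within total variation distance $1/20$ once $n$ exceeds a constant. We ensure this by increasing $s$. Rounded samples from $\mathcal N(0,\Sigma^\circ)$ can be generated in polynomial time to within a further $1/20$.

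In every setting, the constructed model satisfies the numerical hypotheses of Theorem 4.1 with strict inequalities. The eigenvalue and approximation bounds used above are also strict. All of them therefore hold on an open set of parameters on which $|\lambda_{xy}-\beta|<1/10$. This set contains a point outside the estimator's exceptional set of measure zero, and our input serves for that point too.

Comparing the estimate with $1/2$ thus returns $\beta$ with probability at least $2/3-1/10>1/2$. Taking a majority over $O(s_0)$ repetitions reduces the error probability below $2^{-|e|}$. Some fixed choice of random bits then works for all relevant values of $e$, which gives an interpolating circuit of size $\mathrm{poly}(s_0)$. Theorem A.3 completes the proof. $\square$

### A.6 Proof of Proposition 5.1

Let $\mathcal L_\beta$ consist of the inputs for which there is a rational model, of a suitable polynomial bit length, with an $8$-strong tsIV, $\lambda_{xy}=\beta$ and $\|\Sigma-\hat\Sigma\|\le10^{-4}$. Given the model and the tsIV, these conditions are checked by maximum flows and definiteness tests. So $\mathcal L_\beta$ is in NP.

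In a bounded model, the entries of $(I-\Lambda)^{-1}$ are at most $4^n$ in absolute value. Round the parameters to polynomially many bits, keeping the zeros and $\lambda_{xy}$ fixed. This changes $\Sigma$ by less than $10^{-5}$ in norm. The new $\Sigma$ is positive definite, hence so is the new $\Omega$, and a $7$-strong tsIV remains $8$-strong. Thus $\mathcal P_\beta\subseteq\mathcal L_\beta$.

Suppose an input lies in both $\mathcal L_0$ and $\mathcal L_1$. The two covariance matrices are then within $2\cdot10^{-4}$ of each other. The tsIV of the first model remains nonsingular in the second, so (1) gives the effect in both. By Lemma 2.3, the two effects differ by at most $16\cdot65\cdot2\cdot10^{-4}<1$, a contradiction.

Finally, a many-one reduction from SAT would map exactly the unsatisfiable formulas into one of the two NP sets. This would give NP = coNP. $\square$
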